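\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Entropy of additive Markov chains with long-range memory:\\
Szeg\H{o} and Fisher--Hartwig laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find how the entropy of an additive symbolic Markov chain with infinite memory approaches its limit, without assuming that correlations are weak. Suppose that the remote past of the chain is trivial and that its conditional probabilities have finite negative moments. Then the subextensive part of the block entropy and an explicit logarithmic determinant are either both bounded or asymptotically equal. The determinant contains only the pair correlation function and one Fisher information matrix. For ergodic chains whose memory function decays as $r^{-1-d}$ and acts on every letter, we also obtain the exact asymptotics of the conditional entropy $h_L$. Either correlations are summable and $h_L-h$ is of order $L^{-1-2d}$, or they are not summable and $h_L-h\sim c/L$. The constant $c$ is expressed in closed form through $d$ and the Fisher information. For binary chains it is strictly larger than the Fisher--Hartwig value $d^2/2$ of the Gaussian sequence with the same correlations.
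\end{abstract}

\maketitle

\section{Introduction}

Texts, genomes and coarse-grained trajectories of dynamical systems are symbolic sequences whose correlations extend over very large distances. Their memory is commonly measured by the entropy $H_L$ of words of length $L$. The conditional entropy $h_L=H_{L+1}-H_L$ decreases to the entropy rate $h$, and $H_L-Lh$ is the information that a word of length $L$ shares with the whole past. The growth of this quantity is used to classify complex sequences~\cite{Grass,CF,BNT}. For written language a power law has been proposed~\cite{Hilberg,EP}.

Counting words in a sample of length $M$ gives $H_L$ only for $L$ of order $\ln M$. The pair correlation function can be measured much farther, so one would like to obtain the entropy at large $L$ from it. For Gaussian sequences this is classical. There $H_L$ is given by a Toeplitz determinant, which is described by the strong Szeg\H{o} theorem and the Fisher--Hartwig asymptotics~\cite{DIK}. If correlations decay as $r^{2d-1}$, $0<d<1/2$, and the prediction coefficients behave regularly, then $h_L-h\sim d^2/2L$~\cite{Inoue}. For discrete sequences, rates of convergence are known for mixtures over finitely many parameters~\cite{CB,BNT} and for renewal and countable-state Markov or hidden Markov models~\cite{MC,Deb,FR}. These results rely on a hidden parameter or state.

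Melnik and Usatenko~\cite{MU} posed the problem for \emph{additive} Markov chains~\cite{Raftery,MUY}, whose conditional probabilities are linear in the preceding letters. For finite memory and weak correlations they derived the approximation
\begin{equation}\label{weak}
h_L\simeq h_0-\frac12\sum_{r=1}^L\sum_{\alpha,\beta}
\frac{C_{\alpha\beta}^2(r)}{p_\alpha p_\beta},
\end{equation}
where $p_\alpha$ are the letter frequencies and $C_{\alpha\beta}(r)$ is the symbolic correlation function. (We use natural logarithms.) They left strong correlations and infinite memory for further study.

Here both restrictions are removed for the asymptotics at large $L$. Theorem~1 applies to an arbitrary memory function, provided that the remote past is trivial and the conditional probabilities have finite negative moments. It states that
\begin{equation}\label{intro1}
H_L-Lh\sim\tfrac12\ln\det(1+JR_L)
\end{equation}
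whenever either side is unbounded. The matrix $R_L$ is determined by the pair correlation function, and $J$ by the $m$ mean inverse conditional probabilities of the letters. Theorem~2 gives the asymptotics of $h_L-h$ itself for ergodic chains whose memory function decays as $r^{-1-d}$ and acts on every letter. For such a binary chain with non-summable correlations it reads
\begin{equation}\label{intro2}
h_L-h\sim\frac{d^2+\nu^2}{2L},\qquad
\sinh\pi\nu=\sqrt{\lambda-1}\,\sin\pi d,\qquad
\lambda=\E[P(1-P)]\;\E\frac1{P(1-P)}>1,
\end{equation}
where $P$ is the conditional probability of one of the letters. We are not aware of an earlier result of either kind for non-Gaussian sequences.

We regard the past as a weak signal that is transmitted through the observed word. That a weak signal feels non-Gaussian noise only through its Fisher information is known for memoryless channels~\cite{PvM,LKZ}. Here the channel has infinite memory, and the signal is produced by the same chain. We also use standard tools: Gaussian mixtures as in Ref.~\cite{CB}, the variational formula for relative entropy, and maximal coupling.

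The paper is arranged as follows. We first derive Eq.~(\ref{intro1}) and discuss it. We then treat power-law memory and apply the result to binary chains. Auxiliary estimates are proved in the Appendices.

\section{Block entropy of additive symbolic chains}\label{sec:block}

Let $(a_n)_{n\in\mathbb Z}$ be a stationary sequence of letters from an alphabet $A$ of size $m\ge2$, with frequencies $p_\alpha>0$. The $\sigma$-field $\F_n$ is generated by all $a_i$ with $i\le n$, and $\G_n$ by the word $a_1,\dots,a_n$. Let $\one_\alpha$ be the basis vectors of $\mathbb R^A$. The vectors $x_n=\one_{a_n}-p$ belong to the space $V\subset\mathbb R^A$ of vectors with zero sum. The correlation function is $C(r)=\E\,x_0x_r^\top$.

The chain is \emph{additive} if the vector $P_n=\E[\one_{a_n}|\F_{n-1}]$ of conditional probabilities is
\begin{equation}\label{add}
P_n=p+\sum_{r\ge1}F(r)\,x_{n-r}.
\end{equation}
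As part of the definition, the operators $F(r)$ on $V$ are absolutely summable, and the right-hand side is a probability vector for every choice of the preceding letters. In this section we assume that
\begin{align}
&\E\,P_0(\alpha)^{-q}<\infty\quad\text{for all }\alpha\in A,\ q<\infty,\label{A1}\\
&\textstyle\bigcap_n\F_n\ \text{is trivial}.\label{A2}
\end{align}

The innovation $\xi_n=\one_{a_n}-P_n$ has a conditional covariance $\Gamma_n$ which is invertible on $V$. Put $\psi_n=\Gamma_n^{-1}\xi_n$. For $v,v'\in V$,
\begin{equation}\label{score}
v\cdot\Gamma_n^{-1}v'=\sum_\alpha\frac{v(\alpha)v'(\alpha)}{P_n(\alpha)},
\qquad v\cdot\psi_n=\frac{v(a_n)}{P_n(a_n)}.
\end{equation}
Both $\xi_n$ and $\psi_n$ are martingale differences. Their covariances are
\begin{equation}
\Sigma=\E\,\Gamma_0,\qquad J=\E\,\Gamma_0^{-1}\ge\Sigma^{-1}.
\end{equation}
We call $J$ the Fisher information of the chain.

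The letters up to time $0$ enter $P_n$, $n\ge1$, only through the \emph{signal}
\begin{equation}
U_n=\sum_{i\ge0}F(n+i)\,x_{-i}.
\end{equation}
The remainder $P_n-U_n$ is a function of $a_1,\dots,a_{n-1}$. Let $R_L$ be the covariance matrix of $U_1,\dots,U_L$, with blocks
\begin{equation}
R(n,n')=\sum_{i,i'\ge0}F(n+i)\,C(i-i')\,F(n'+i')^\top .
\end{equation}
The $F(r)$ are the coefficients of the best linear predictor of $x_n$, so $R_L$ is determined by $C$. With $J$ acting on each block, define
\begin{equation}\label{DL}
D_L=\tfrac12\ln\det(1+JR_L).
\end{equation}
We shall compare $D_L$ with the mutual information
\begin{equation}\label{MI}
I(\G_L;\F_0)=H_L-Lh=\sum_{n=1}^L(h_{n-1}-h).
\end{equation}

\subsection{Linear structure}

Equations~(\ref{score}) and (\ref{DL}) do not depend on the scalar product in $V$. In all proofs we choose it so that $\Sigma=1$, and hence $J\ge1$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms and $\|\cdot\|_q$ for the $L^q$ norm, $2\le q<\infty$. Constants implied by $\lesssim$ may depend on the chain and on $q$, but not on time indices or on $L$. Burkholder's inequality~\cite{Burk} for martingale differences $d_i$ gives
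\begin{equation}\label{burk}
\Big\|\sum_i d_i\Big\|_q^2\lesssim\sum_i\|d_i\|_q^2 .
\end{equation}

We first rewrite Eq.~(\ref{add}) as a mixture of transitions, cf.\ Ref.~\cite{Raftery}. Let $f_r(\alpha,\beta)$ be the $\alpha$th entry of $F(r)(\one_\beta-p)$, and put
\begin{equation}\label{W}
\mu_r(\alpha)=-\min_\beta f_r(\alpha,\beta),\qquad
W_r(\alpha,\beta)=f_r(\alpha,\beta)+\mu_r(\alpha),\qquad
w_r=\sum_\alpha\mu_r(\alpha).
\end{equation}
The matrix $W_r$ is nonnegative, has all column sums equal to $w_r$, and coincides with $F(r)$ on $V$. Moreover,
\begin{equation}\label{mtd}
P_n=\mu_0+\sum_{r\ge1}W_r\one_{a_{n-r}},\qquad \mu_0=p-\sum_{r\ge1}\mu_r .
\end{equation}
Here $\mu_0(\alpha)\ge0$, since it is the minimum of $P_n(\alpha)$ over all pasts. Thus $F(r)$ has norm at most $w_r$ on $\ell^1(A)\cap V$, and $\sum_{r\ge1}w_r\le1$.

A hat on $F$ or $w$ denotes the generating function. Define
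\[
\Phi(z)=\sum_{j\ge0}\Phi_jz^j=(1-\hat F(z))^{-1},\qquad
\hat u(z)=\sum_{j\ge0}u_jz^j=(1-\hat w(z))^{-1}.
\]
Equation~(\ref{add}) gives $\E[x_n|\F_i]-\E[x_n|\F_{i-1}]=\Phi_{n-i}\xi_i$. By Eq.~(\ref{A2}), therefore,
\begin{equation}\label{wold}
x_n=\sum_{j\ge0}\Phi_j\xi_{n-j},\qquad
U_n=\sum_{j\ge0}B(n,j)\,\xi_{-j},\qquad
B(n,j)=\sum_{i=0}^jF(n+i)\Phi_{j-i}.
\end{equation}
The sum $\sum_{n\ge1}\sum_{i=0}^jw_{n+i}u_{j-i}$ is the probability that a renewal process with steps distributed by $w$ jumps over the level $j$. Hence $\sum_n|B(n,j)|\lesssim1$. Also $\sum_j|B(n,j)|^2=\|U_n\|_2^2$ is finite and tends to zero, so $\sup_n|B(n,j)|\to0$ as $j\to\infty$. It follows that
\begin{equation}\label{gamma}
\gamma_j^2:=\sum_{n\ge1}|B(n,j)|^2\to0 .
\end{equation}

Let $\ell_n$ be the error of the best \emph{linear} prediction of $U_n$ from $x_1,\dots,x_{n-1}$, and let $\epsilon_n=\|\ell_n\|_2\le\|U_n\|_2\to0$. The vectors $x_i$, $1\le i<n$, span the same space as the vectors $\xi_i+U_i$. The linear innovations of the latter sequence are $\xi_i+\ell_i$. Thus $\det(1+R_L)=\prod_{n\le L}\det(1+\Cov\ell_n)$, and
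\begin{equation}\label{sumeps}
\sum_{n\le L}\epsilon_n^2\lesssim D_L .
\end{equation}
The error of the best \emph{nonlinear} prediction is
\[
e_n=U_n-\E[U_n|\G_{n-1}]=P_n-\bar P_n,\qquad \bar P_n=\E[P_n|\G_{n-1}].
\]
Since $e_n=\ell_n-\E[\ell_n|\G_{n-1}]$ and $\ell_n$ is a linear combination of the $\xi_i$, Eq.~(\ref{burk}) gives $\|e_n\|_q\lesssim\epsilon_n$. By Jensen's inequality, $\bar P_n$ satisfies Eq.~(\ref{A1}) uniformly in $n$. Taylor's formula and H\"older's inequality now give
\begin{equation}\label{taylor}
h_{n-1}-h=\E\KL(P_n\|\bar P_n)
=\tfrac12\E\,[e_n\cdot\Gamma_n^{-1}e_n]+O(\epsilon_n^3),
\end{equation}
where $\KL$ is relative entropy. In particular, $H_L-Lh\lesssim D_L$.

Suppose from now on that $D_L\to\infty$. Then the memory is infinite and all $\epsilon_n$ are positive. By Eq.~(\ref{sumeps}), errors that are $o(\epsilon_n^2)$ as $n\to\infty$, uniformly in $L$, add up to $o(D_L)$.

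We need to separate local factors such as $\Gamma_n$ from sums over many sites. Put $\eta_i=\xi_i$ for $i\le0$ and $\eta_i=\psi_i$ for $i\ge1$. Let $X=\sum_ic_i\eta_i$ with nonrandom matrices $c_i$, and let $\Xi_n$ be an entry of $\Gamma_n$ or of $\psi_n\psi_n^\top$. Appendix~A shows that there are numbers $\theta_l\to0$ such that
\begin{equation}\label{dec}
|\Cov(\Xi_n,XX^\top)|\lesssim\theta_l\|X\|_2^2+\|X\|_2\sum_{|i-n|<l}|c_i|
\qquad(l\ge1).
\end{equation}

Both bounds below use the vectors
\begin{equation}
y_n=\psi_n+JU_n,\qquad 1\le n\le L.
\end{equation}
Their second moments are those of the output of a Gaussian channel that carries the information $D_L$. They are not functions of the observed word, however.

\subsection{Upper bound}

For $U'\in V^L$, define a probability $Q_{U'}$ on words of length $L$ as follows. The $n$th letter has the conditional distribution $(P_n-U_n)+U'_n$ if all entries of this vector are at least $\epsilon_n^{1/2}$. Otherwise it is uniform. Let $\mathcal N_0$ be the centered Gaussian measure with covariance $R_L$. Replacing the law of the word by $\int Q_{U'}\,d\mathcal N_0$ and applying Jensen's inequality, we get
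\begin{equation}\label{pac}
I(\G_L;\F_0)\le\E\KL(\mathcal N_1\|\mathcal N_0)
+\E\int\ln\frac{\prod_{n\le L}P_n(a_n)}{Q_{U'}(a_1,\dots,a_L)}\,d\mathcal N_1(U').
\end{equation}
This holds for any random probability measure $\mathcal N_1$, including one that depends on the unobserved past.

Put $N=R_L(1+JR_L)^{-1}$. Then $Ny$ is the best linear estimate of $U=(U_1,\dots,U_L)$ from $y$. Its covariance is $R_L-N$, and its error has covariance $N$. Take $\mathcal N_1$ Gaussian with mean $Ny$ and covariance $N$. Both Gaussian measures live on the range of $R_L$, and the first term of Eq.~(\ref{pac}) equals $D_L$.

In the second term, $\delta=U'-U$ is the sum of $Ny-U$ and an independent Gaussian vector. It has covariance $2N$. Since $J\ge1$, we have $\tr N(n,n)\le\epsilon_n^2$. Hence $\|\delta_n\|_q\lesssim\epsilon_n$ and $|N(n,i)|\le\epsilon_n\epsilon_i$.

Outside an event whose probability is smaller than any power of $\epsilon_n$, all entries of $P_n$ exceed $2\epsilon_n^{1/2}$ and all entries of $\delta_n$ are less than $\epsilon_n^{1/2}$ in modulus. By Eq.~(\ref{score}), the $n$th letter then contributes $-\ln(1+\delta_n\cdot\psi_n)$, with $|\delta_n\cdot\psi_n|\le1/2$. On the exceptional event it contributes at most $\ln m+|\ln\epsilon_n|$. Its mean contribution is therefore at most
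\[
-\E\,\delta_n\cdot\psi_n+\tfrac12\E(\delta_n\cdot\psi_n)^2+O(\epsilon_n^3).
\]
The coefficient of $\psi_i$ in $\delta_n$ is $N(n,i)$. So $\E\,\delta_n\cdot\psi_n=\tr[JN(n,n)]$, while Eq.~(\ref{dec}) gives $\E(\delta_n\cdot\psi_n)^2=2\tr[JN(n,n)]+o(\epsilon_n^2)$. The leading terms cancel, and
\begin{equation}\label{upper}
H_L-Lh\le(1+o(1))D_L .
\end{equation}

\subsection{Lower bound}

We now need an observable substitute for $y_n$. Define $\bar\xi_n$, $\bar\Gamma_n$ and $\bar\psi_n$ like $\xi_n$, $\Gamma_n$ and $\psi_n$, with $\bar P_n$ in place of $P_n$. The vector
\begin{equation}\label{zeta}
\bar\psi_n+J\,\E[U_n|\G_{n-1}]=y_n+\zeta_n,\qquad
\zeta_n=\bar\psi_n-\psi_n-Je_n,
\end{equation}
is a function of $a_1,\dots,a_n$. Appendix~B shows that, for nonrandom coefficients $g_n$,
\begin{equation}\label{zetas}
\Big\|\sum_ng_n\zeta_n\Big\|_q\lesssim|g|,\qquad
\|\E[\zeta_n|\F_0]\|_2=o(\epsilon_n),\qquad
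\sum_{i=1}^n|\E\,\zeta_i\zeta_n^\top|^2=o(\epsilon_n^2).
\end{equation}

Let $\tau_j$ be the best linear estimate of $\xi_{-j}$ from $y$ and the innovations $\xi_i$, $i<-j$. It has the form
\begin{equation}\label{tau}
\tau_j=\sum_{n=1}^Lg(j,n)\Big[\psi_n+J\sum_{i=0}^jB(n,i)\,\xi_{-i}\Big].
\end{equation}
The chain rule in the Gaussian model with the same second moments gives
\[
2D_L=-\sum_{j\ge0}\ln\det(1-\Cov\tau_j).
\]
The $j$th term is $O(\gamma_j^2)$, because revealing all other $\xi_{-i}$ can only increase it. By Eq.~(\ref{gamma}),
\begin{equation}\label{sumtau}
\|\tau_j\|_2\lesssim\gamma_j,\qquad
\sum_j\|\tau_j\|_2^2=(2+o(1))D_L .
\end{equation}

We need two bounds on the matrix $g$. Its $j$th row has norm at most $\|\tau_j\|_2$, so $|g|^2\le2D_L$. Next, both $(\xi_{-j})$ and $(\xi_{-j}-\tau_j)$ are orthogonal sequences with covariances at most $1$. Hence $\|\sum_jc_j\cdot\tau_j\|_2\le2|c|$, and the operator norm of $g$ is at most $2$.

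By Eq.~(\ref{zeta}), the vector $\bar\tau_j=\tau_j+\sum_ng(j,n)\zeta_n$ is measurable with respect to $\G_L\vee\F_{-j-1}$. For every nonrandom $v$, the logarithm of $\E[e^{v\cdot\xi_{-j}}|\F_{-j-1}]$ is at most $\frac12v\cdot\Gamma_{-j}v+O(|v|^3)$. The variational formula for relative entropy thus gives
\begin{equation}\label{DV}
I(\G_L;\F_0)\ge\sum_{j\ge0}I(a_{-j};\G_L|\F_{-j-1})
\ge\sum_{j\ge0}\E\Big[\bar\tau_j\cdot\xi_{-j}
-\tfrac12\bar\tau_j\cdot\Gamma_{-j}\bar\tau_j-O(|\bar\tau_j|^3)\Big].
\end{equation}
The cubic terms sum to $o(D_L)$, since $\|\bar\tau_j\|_3\lesssim\|\tau_j\|_2\lesssim\gamma_j$.

In the other terms, $\bar\tau_j$ may be replaced by $\tau_j$. Indeed, $X_n=\sum_jg(j,n)^\top\xi_{-j}$ is $\F_0$-measurable, and $\sum_n\|X_n\|_2^2\le2D_L$. So Eqs.~(\ref{zetas}) and (\ref{sumeps}) give
\[
\sum_j\E\,(\bar\tau_j-\tau_j)\cdot\xi_{-j}=\sum_{n\le L}\E\,X_n\cdot\zeta_n=o(D_L),
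\qquad
\sum_j\|\bar\tau_j-\tau_j\|_2^2\le|g^\top g|\,|\Cov\zeta|=o(D_L),
\]
and $\Gamma_{-j}$ is bounded.

Finally, $\E\,\tau_j\cdot\xi_{-j}=\|\tau_j\|_2^2$. The coefficient of $\xi_{-i}$ in Eq.~(\ref{tau}) is $O(\gamma_i\|\tau_j\|_2)$. Hence Eq.~(\ref{dec}) gives $\E\,\tau_j\cdot\Gamma_{-j}\tau_j=(1+o(1))\|\tau_j\|_2^2$ as $j\to\infty$, uniformly in $L$. By Eq.~(\ref{sumtau}), the right-hand side of Eq.~(\ref{DV}) is $(1+o(1))D_L$.

Since $\ln(1+\tr JR_L)\le2D_L\le\tr JR_L$, we have proved the first main result.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let a stationary additive chain satisfy Eqs.~(\ref{A1}) and (\ref{A2}). If $\sum_n\tr R(n,n)<\infty$, then $H_L-Lh$ and $D_L$ are bounded. Otherwise both tend to infinity, and}
\begin{equation}\label{main1}
H_L=Lh+\frac{1+o(1)}2\,\ln\det(1+JR_L).
\end{equation}

\section{Discussion}

If $J$ is replaced by $\Sigma^{-1}$, the determinant in Eq.~(\ref{main1}) becomes the block Toeplitz determinant of $C(r)$ divided by $(\det\Sigma)^L$. This is the exact Gaussian answer. Thus, to leading order, the discreteness of the letters and all higher correlations change one matrix, which by Eq.~(\ref{score}) is given by the $m$ numbers $\E P_0(\alpha)^{-1}$. Since $J\ge\Sigma^{-1}$, the change can only increase $D_L$.

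For weak correlations one has, to lowest order, $J\simeq C(0)^{-1}$ and $F(r)\simeq C(r)^\top C(0)^{-1}$. If the logarithm of the determinant is also replaced by the trace, its increments reproduce Eq.~(\ref{weak}).

The last replacement is legitimate when the conditional probabilities are bounded away from zero over all pasts. Then $\mu_0>0$ in Eq.~(\ref{mtd}), so $\sum w_r<1$. Couple two continuations of different pasts maximally at each step. The probabilities $\rho_n$ of disagreement obey $\rho_n\le\sum_rw_r\rho_{n-r}$ and tend to zero uniformly in the pasts. Hence Eq.~(\ref{A2}) holds, and Eq.~(\ref{A1}) is obvious. The operator $B$ is the product of a compact Hankel operator and a bounded convolution. The spectral density of $x_n$ is bounded above and below. Theorem~1 therefore shows that $H_L-Lh$ is bounded if and only if $\sum_rr|F(r)|^2<\infty$, and that otherwise
\begin{equation}\label{trace}
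H_L-Lh\sim\frac12\sum_{n=1}^L\tr[JR(n,n)]\asymp\sum_{r\ge1}\min(r,L)\,|F(r)|^2 .
\end{equation}

For example, fix $0<\kappa<1$. Let $F(r)$ be a small multiple of $r^{-(1-\kappa)/2}$ when $r$ is a power of two, and zero otherwise. Then $H_L-Lh\asymp L^\kappa$, which is Hilberg's law. We shall see that a regular power-law memory never produces this behavior.

\section{Chains with power-law memory}\label{sec:power}

We no longer assume Eqs.~(\ref{A1}) and (\ref{A2}). Instead, let the stationary additive chain be ergodic, and suppose that for some $d>0$
\begin{equation}\label{power}
r^{1+d}F(r)\to F_\infty,\qquad
v\mapsto(F_\infty v)(\alpha)\ \text{is nonzero on }V\text{ for every }\alpha\in A .
\end{equation}
The second condition says that the long memory acts on every letter. By Eq.~(\ref{W}), $w_r\sim w_\infty r^{-1-d}$ with $w_\infty>0$.

Put $T=\sum_rF(r)$ and $k=\dim\ker(1-T)$. Since $T$ is an $\ell^1$ contraction, there is a projection $\Pi$ onto $\ker(1-T)$ along the range of $1-T$. Define
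\begin{equation}
G=F_\infty\Pi/w_\infty,\qquad
b(t,s)=\frac{\sin\pi d}{\pi}\,\frac{s^d}{t^d(t+s)} .
\end{equation}

The following facts are proved in Appendix~C. Equations~(\ref{A1}) and (\ref{wold}) hold, and therefore so does Eq.~(\ref{taylor}). If $k=0$, then $\sum_j|\Phi_j|<\infty$. If $k\ge1$, then $d<1/2$ and the correlation function of $\Pi x_n$ is of order $r^{2d-1}$. In that case $G^\top JG\Sigma$ has exactly $k$ nonzero eigenvalues $\lambda_1,\dots,\lambda_k$, all greater than $1$. Moreover, $B=B_1+B_2$, where
\begin{equation}\label{B12}
|B_1(n,j)|\lesssim b(n,j+1),\qquad
LB_1(n,j)\to b(t,s)\,G,\qquad
\sum_j|B_2(n,j)|^2\lesssim n^{-1-2d}.
\end{equation}
The limit is taken as $n/L\to t>0$ and $j/L\to s>0$.

We shall use a simple consequence of ergodicity. Suppose that random vectors $X_n$ are bounded in every $L^q$ and change by $o(1)$ in $L^2$ under the unit shift of the sequence. Then
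\begin{equation}\label{erg}
\E\,X_n\cdot\Gamma_n^{-1}X_n=\E\,X_n\cdot JX_n+o(1).
\end{equation}
Indeed, by stationarity $\Gamma_n^{-1}$ may be replaced by its average over any fixed number of consecutive times, and these averages tend to $J$ in $L^2$.

\subsection{Summable correlations}

Let $k=0$ and $s_n^2=n^{-1-2d}$. Since the $\Phi_j$ are summable, $B(n,j)$ equals $(n+j)^{-1-d}F_\infty(1-T)^{-1}$ up to an error whose $\ell^2$ norm in $j$ is $o(s_n)$. Hence Eq.~(\ref{erg}) applies to $U_n/s_n$, and
\begin{equation}\label{covU}
s_n^{-2}\Cov U_n\to\frac{F_\infty S_0F_\infty^\top}{1+2d},\qquad
S_0=\sum_{r\in\mathbb Z}C(r)=\Phi(1)\Sigma\Phi(1)^\top .
\end{equation}

We claim that the observed word does not help to predict $U_n$. By Eqs.~(\ref{MI}) and (\ref{taylor}), the numbers $I_l=I(\F_{-l};\G_\infty)$ are finite. They decrease to a limit $I_\infty$. For $X=\sum_{l\le j<l'}c_j\cdot\xi_{-j}$, Azuma's bound is $\ln\E[e^{tX}|\F_{-l'}]\lesssim t^2|c|^2$. The variational formula then gives
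\[
\|\E[X|\G_\infty\vee\F_{-l'}]\|_2^2\lesssim|c|^2\,I(\F_{-l};\G_\infty|\F_{-l'})
\le|c|^2(I_l-I_\infty).
\]
The same bound holds for $\E[X|\G_{n-1}]$, and there we may let $l'\to\infty$. For fixed $l$, the terms of $U_n$ with $j<l$ are $o(s_n)$. Thus $\|e_n-U_n\|_2=o(s_n)$. Equations~(\ref{taylor}) and (\ref{erg}) yield
\begin{equation}\label{sub}
h_{n-1}-h=\tfrac12\tr(J\Cov U_n)+o(s_n^2).
\end{equation}

\subsection{Non-summable correlations}

Let $k\ge1$. Now $\|U_n\|_2^2$ is of order $1/n$, and the word reveals a fixed fraction of the signal. We determine this fraction exactly.

For $V$-valued functions $f\in L^2(0,\infty)$ and $g\in L^2(0,1)$, put
\[
M^-(f)=\sum_{j\ge0}f_j\cdot\xi_{-j},\quad f_j=\sqrt L\int_{j/L}^{(j+1)/L}\!f,\qquad
M^+(g)=\sum_{n=1}^Lg_n\cdot\psi_n,\quad g_n=\sqrt L\int_{(n-1)/L}^{n/L}\!g .
\]
By Eq.~(\ref{burk}), these maps are bounded from $L^2$ to every $L^q$, uniformly in $L$. The two sums are orthogonal, their variances tend to $\langle f,f\rangle$ and $\langle g,Jg\rangle$, and they change by $o(1)$ under the unit shift. Equation~(\ref{B12}) and dominated convergence give, for $v\in V$ and in every $L^q$,
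\begin{equation}\label{scaling}
\sqrt L\;v\cdot U_n=M^-\big(b(t,\cdot)\,G^\top v\big)+o(1),\qquad n/L\to t>0 .
\end{equation}

Define $\B f(t)=\int_0^\infty b(t,s)\,Gf(s)\,ds$ for $0<t<1$. In the variables $\ln t$ and $\ln s$, the kernel $\sqrt{ts}\,b(t,s)$ is a convolution kernel. Its Fourier transform is
\begin{equation}\label{mellin}
\frac{\sin\pi d}{\pi}\int_{-\infty}^\infty\frac{e^{-(d+i\omega)x}}{2\cosh(x/2)}\,dx
=\frac{\sin\pi d}{\cos\pi(d+i\omega)} .
\end{equation}
So $\B$ is bounded. We shall prove two complementary statements, both in $L^2$ as $L\to\infty$:
\begin{align}
&M^+(g)+M^-(\B^*Jg)\ \text{is $\G_L$-measurable up to $o(1)$},\label{visible}\\
&\E\big[M^-(f)-M^+(\B f)\,\big|\,\G_L\big]\to0 .\label{invisible}
\end{align}
By density, we may assume that $f$ and $g$ are continuous, with compact supports in $(0,\infty)$ and $(0,1)$. Implied constants may now depend on $f$ and $g$.

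\emph{Proof of Eq.~(\ref{visible}).} The sum $\sum_ng_n\cdot\bar\Gamma_n^{-1}(\xi_n+U_n)$ is $\G_L$-measurable. By Eq.~(\ref{score}), $\|\bar\Gamma_n^{-1}-\Gamma_n^{-1}\|_q\lesssim\epsilon_n$. The sum therefore equals
\[
M^+(g)+\frac1L\sum_{n=1}^Lg(n/L)\cdot\Gamma_n^{-1}\sqrt L\,U_n+o(1).
\]
Divide the support of $g$ into short intervals. By Eq.~(\ref{scaling}) and the $L^2$ continuity of $t\mapsto b(t,\cdot)$, we may freeze $g(n/L)$ and $\sqrt L\,U_n$ on each interval with an arbitrarily small error. The ergodic theorem then replaces $\Gamma_n^{-1}$ by $J$. By Eq.~(\ref{scaling}) again, the second term becomes $M^-(\B^*Jg)$.

\emph{Proof of Eq.~(\ref{invisible}).} We show that a small tilt of the law of the past acts on the word as a nonrandom shift of the signal.

Fix $0<\varepsilon<1$, and let $f$ be supported in $[c,c']$. Construct a second past $a'_n$, $n\le0$, with $a'_n=a_n$ for $n<-c'L$. At later times let $P'_n$ be the right-hand side of Eq.~(\ref{add}) for $a'$, and let $\Gamma'_n$ be the corresponding covariance. Draw $a'_n$ with the probabilities
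\[
P'_n(\alpha)\,\big[1+\varepsilon f_{-n}\cdot(\one_\alpha-P'_n)\big],
\]
maximally coupled with $a_n$. For large $L$ these probabilities are nonnegative, and they form the vector $P'_n+\varepsilon\Gamma'_nf_{-n}$. With respect to the stationary law, the law of $a'$ has the density
\[
Z^-=\prod_{j\ge0}(1+\varepsilon f_j\cdot\xi_{-j}).
\]

The difference $\Delta_n=\one_{a'_n}-\one_{a_n}$ satisfies
\[
\Delta_n=\sum_{r\ge1}F(r)\Delta_{n-r}+\varepsilon\Gamma'_nf_{-n}+\chi_n,
\]
where the $\chi_n$ are martingale differences. Let $\rho_n$ be the probability that $a'_n\ne a_n$. Maximal coupling gives $\rho_n\le\sum_rw_r\rho_{n-r}+O(L^{-1/2})$. Using $u_j\lesssim(j+1)^{d-1}$ (Appendix~C), we find
\begin{equation}\label{rho}
\rho:=\max_n\rho_n\lesssim L^{-1/2}\sum_{j\le c'L}u_j\lesssim L^{d-1/2}.
\end{equation}
In particular, $\|\chi_n\|_4\lesssim\rho^{1/4}$ and $\E|\Gamma'_n-\Gamma_n|\lesssim\rho$.

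The signals produced by the two pasts differ by
\[
\delta_n=\sum_jB(n,j)\chi_{-j}
+\varepsilon\sum_jB_2(n,j)\Gamma'_{-j}f_j
+\varepsilon\sum_jB_1(n,j)\Gamma'_{-j}f_j .
\]
Consider the squared $L^4$ norms of these terms, summed over $n\le L$. For the first term, Eq.~(\ref{burk}) gives $O(\rho^{1/2}\ln L)=o(1)$. For the second, the Cauchy--Schwarz inequality gives a constant times $\sum_n\sum_{j\ge cL-1}|B_2(n,j)|^2=o(1)$. The third term, multiplied by $\sqrt L$, is $O((n/L)^{-d})$. For $n=\lceil tL\rceil$ it tends in probability to $\varepsilon\B f(t)$, by Eq.~(\ref{B12}) and the ergodic theorem for $\Gamma_{-j}$. As $t^{-2d}$ is integrable on $(0,1)$, dominated convergence gives
\begin{equation}\label{shift}
\sum_{n\le L}\|\delta_n-\varepsilon(\B f)_n\|_4^2\to0 .
\end{equation}

Continue the original past by the letters $a_1,\dots,a_L$. By Eq.~(\ref{score}), the ratio of the probabilities of this word after the pasts $a'$ and $a$ is
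\[
Z^+=\prod_{n=1}^L(1+\delta_n\cdot\psi_n).
\]
Both $Z^-$ and $Z^+$ turn the stationary law of the word into its law after the past $a'$. Hence, exactly,
\begin{equation}\label{ZZ}
\E[Z^-|\G_L]=\E[Z^+|\G_L].
\end{equation}

To linearize this identity, let $d_i\ge-1$ be finitely many martingale differences with sum $M$, and put $Y=\prod_i(1+d_i)-1-M$. If all $|d_i|\le1/2$, the product is at least $\exp(M-\sum d_i^2)$, so $Y\ge-\sum d_i^2$. Otherwise $\sum d_i^2\ge1/4$, and $Y\ge-1-M\ge-6\sum d_i^2-M^2/2$. Since $\E Y=0$, we obtain
\[
\E|Y|\le13\,\E M^2 .
\]
Apply this to both sides of Eq.~(\ref{ZZ}) and use Eq.~(\ref{shift}). The $L^1$ norm of the left-hand side of Eq.~(\ref{invisible}) then has upper limit $O(\varepsilon)$. Letting $\varepsilon\to0$ proves convergence in $L^1$. Boundedness in $L^4$ gives convergence in $L^2$.

\emph{The constant.} For $v\in V$, put $\phi=b(1,\cdot)G^\top v$, $f=(1+\B^*J\B)^{-1}\phi$ and $g=\B f$. By Eq.~(\ref{scaling}),
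\[
\sqrt L\;v\cdot U_{L+1}=\big[M^-(f)-M^+(g)\big]+\big[M^+(g)+M^-(\B^*Jg)\big]+o(1).
\]
By Eqs.~(\ref{visible}) and (\ref{invisible}), the first bracket is $\sqrt L\,v\cdot e_{L+1}+o(1)$. Its variance tends to $\langle\phi,(1+\B^*J\B)^{-1}\phi\rangle$. Let $\B_0$ be the scalar operator with kernel $b$. Using Eqs.~(\ref{taylor}) and (\ref{erg}) and diagonalizing $G^\top JG$, we get
\begin{equation}\label{limit}
2L(h_L-h)\to\sum_{i=1}^k\lambda_i
\big\langle b(1,\cdot),(1+\lambda_i\B_0^*\B_0)^{-1}b(1,\cdot)\big\rangle .
\end{equation}

The $i$th term is the mean square error in estimating, at $t=1$, the Gaussian signal obtained by applying $\sqrt{\lambda_i}\,\B_0$ to white noise, when this signal is observed on $(0,1)$ in unit white noise. In logarithmic time the signal is stationary. By Eq.~(\ref{mellin}), its spectral density is
\[
S_i(\omega)=\frac{\lambda_i\sin^2\pi d}{\cosh^2\pi\omega-\sin^2\pi d}.
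\]
The Yovits--Jackson formula~\cite{YJ} states that the causal error for a stationary signal with integrable spectral density $S$, in unit white noise, is $(2\pi)^{-1}\int\ln(1+S)\,d\omega$. If $\sinh\pi\nu_i=\sqrt{\lambda_i-1}\,\sin\pi d$, then
\[
1+S_i(\omega)=\frac{\cosh^2\pi\omega+\sinh^2\pi\nu_i}{\cosh^2\pi\omega-\sin^2\pi d}.
\]
For $0\le z<1/2$ and for imaginary $z$,
\[
\frac1{2\pi}\int_{-\infty}^\infty\ln\Big(1-\frac{\sin^2\pi z}{\cosh^2\pi\omega}\Big)d\omega=-z^2 .
\]
This follows by differentiation in $z$ from $\int(\cosh2\pi\omega+\cos2\pi z)^{-1}d\omega=2z/\sin2\pi z$. So the $i$th term of Eq.~(\ref{limit}) equals $d^2+\nu_i^2$. Together with Eqs.~(\ref{covU}) and (\ref{sub}), this proves the second main result.

\medskip
\noindent\textbf{Theorem 2.} \emph{Let a stationary ergodic additive chain satisfy Eq.~(\ref{power}), and let $k=\dim\ker(1-\sum_rF(r))$.}

\emph{(a) If $k=0$, the correlation function is summable, with sum $S_0$, and}
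\begin{equation}\label{main2a}
h_L-h\sim\frac{\tr(JF_\infty S_0F_\infty^\top)}{2(1+2d)}\,\frac1{L^{1+2d}} .
\end{equation}

\emph{(b) If $k\ge1$, then $d<1/2$, the correlation function is not summable, and}
\begin{equation}\label{main2b}
h_L-h\sim\frac cL,\qquad
c=\frac12\sum_{i=1}^k\Big[d^2+\frac1{\pi^2}\operatorname{arsinh}^2\!\big(\sqrt{\lambda_i-1}\,\sin\pi d\big)\Big],
\end{equation}
\emph{where $\lambda_1,\dots,\lambda_k>1$ are the nonzero eigenvalues of $G^\top JG\Sigma$.}

\section{Application to binary sequences}

For $m=2$ the memory function is a number, and case (b) means $F(r)\ge0$ and $\sum_rF(r)=1$. Each letter is then a copy of an earlier one, chosen at distance $r$ with probability $F(r)$. Hammond and Sheffield~\cite{HS} constructed stationary ergodic chains of this kind for $0<d<1/2$ and arbitrary letter frequencies. Here $k=1$, $G=1$ and $\lambda_1=J\Sigma$, so Eq.~(\ref{main2b}) becomes Eq.~(\ref{intro2}).

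As an example, take $1-\hat F(z)=(1-z)^d$. The normalized correlation function is that of fractionally integrated noise~\cite{Hosking},
\[
K(r)=\prod_{i=1}^r\frac{i-1+d}{i-d}\le\frac d{1-d},\qquad K(r)\asymp r^{2d-1}.
\]
For small $d$ the correlations are weak at every distance. Equation~(\ref{weak}), if extended to infinite memory, would give $h_L-h\asymp L^{4d-1}$ for $d<1/4$, and $h=-\infty$ for $d\ge1/4$. The true exponent is $-1$ for every $d$. Thus small amplitude of correlations does not suffice for Eq.~(\ref{weak}) to describe the approach to the limit.

The constant $c$ can also be read from the dependence between long blocks. Take three adjacent blocks with lengths asymptotic to $l_1L$, $l_2L$ and $l_3L$. By Eq.~(\ref{main2b}), the mutual information of the outer blocks, given the middle one, tends to
\[
c\,\ln\frac{(l_1+l_2)(l_2+l_3)}{l_2\,(l_1+l_2+l_3)} .
\]

\section{Conclusion and perspectives}

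(i) Under conditions (\ref{A1}) and (\ref{A2}), the pair correlation function of an additive chain decides whether $H_L-Lh$ is bounded. When it is not, Eq.~(\ref{main1}) gives its leading term, for correlations of any strength.

(ii) Under condition (\ref{power}), an ergodic additive chain obeys one of the two laws (\ref{main2a}) and (\ref{main2b}). In particular, $H_L-Lh$ grows at most logarithmically. Such chains can have slowly decaying correlations, but cannot obey Hilberg's law.

(iii) The theorems describe the approach of $h_L$ to $h$. They give no closed expression for $h$ or $J$. Both are averages of explicit functions of $P_n$, and can be evaluated along one realization.

(iv) For irregular memory functions we have obtained the asymptotics of $H_L-Lh$, but not that of its increments. This question remains open, as do the corrections due to a finite sample.

\appendix

\section{}

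We prove Eq.~(\ref{dec}), assuming $\E\,\Xi_n=0$ without loss of generality. Note that $|c|\le\|X\|_2$. By Eq.~(\ref{burk}) and H\"older's inequality, removing from $X$ the terms with $|i-n|<l$ costs at most the last term of Eq.~(\ref{dec}). Write the rest as $X_-+X_+$, with $i\le n-l$ and $i\ge n+l$, respectively. The martingale property gives
\[
\E\,\Xi_nX_-X_+^\top=0,\qquad
\E\,\Xi_nX_+X_+^\top=\sum_{i\ge n+l}c_i\,\E[\Xi_n\eta_i\eta_i^\top]\,c_i^\top .
\]
Furthermore,
\[
|\E\,\Xi_nX_-X_-^\top|\lesssim\|\E[\Xi_n|\F_{n-l}]\|_2\,|c|^2,\qquad
|\E\,\Xi_n\eta_i\eta_i^\top|\lesssim\|\E[\eta_i\eta_i^\top|\F_{i-l}]-\E\,\eta_i\eta_i^\top\|_2 .
\]
By stationarity, Eq.~(\ref{A2}) and reverse martingale convergence, both norms tend to zero as $l\to\infty$, uniformly in $n$ and $i$.

\section{}

We prove Eq.~(\ref{zetas}). Since $e_n=\bar\xi_n-\xi_n$, there are two representations,
\begin{equation}\label{two}
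\zeta_n=(\bar\psi_n-J\bar\xi_n)-(\psi_n-J\xi_n)
=(\bar\Gamma_n^{-1}-\Gamma_n^{-1})\xi_n+(\bar\Gamma_n^{-1}-J)e_n .
\end{equation}
In the first, the brackets are martingale differences for $(\G_n)$ and $(\F_n)$, respectively, and they are bounded in $L^q$. This gives the first claim. The second, together with $\|\bar\Gamma_n^{-1}-\Gamma_n^{-1}\|_q\lesssim\epsilon_n$, gives $\|\zeta_n\|_2\lesssim\epsilon_n$.

Fix $l$ and let $n\to\infty$. Denote by $\ell'_n$ and $e'_n$ the errors of the best linear and nonlinear predictions of $U_n$ from $x_1,\dots,x_{n-l}$. For $i>n-l$, the vector $\ell'_n$ is orthogonal to $\xi_i$. Projecting it on the linear innovations $\xi_i+\ell_i$, $n-l<i<n$, we get
\[
\|\ell'_n\|_2^2-\epsilon_n^2\le\|\ell'_n\|_2^2\sum_{n-l<i<n}\epsilon_i^2 .
\]
Hence $\|e'_n\|_q\lesssim\|\ell'_n\|_2\le2\epsilon_n$ for large $n$. Bayes' formula gives
\[
e'_n-e_n=\E[e'_n|\G_{n-1}]=\sum_{n-l<i<n}\E[e'_ne_i^\top|\G_{i-1}]\,\bar\psi_i ,
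\]
which is $o(\epsilon_n)$ in every $L^q$.

In the second representation (\ref{two}), the first term has zero conditional mean given $\F_{n-1}$. Also, $e'_n$ is $\F_{n-l}$-measurable. Therefore, in $L^2$,
\[
\E[\zeta_n|\F_{n-l}]=\E[\Gamma_n^{-1}-J\,|\,\F_{n-l}]\,e'_n+o(\epsilon_n).
\]
By Eq.~(\ref{A2}) and H\"older's inequality,
\begin{equation}\label{far}
\lim_{l\to\infty}\limsup_{n\to\infty}\epsilon_n^{-1}\|\E[\zeta_n|\F_{n-l}]\|_2=0 .
\end{equation}
This implies the second claim. For $X=\sum_{i\le n}g_i\cdot\zeta_i$ with $|g|=1$, split the sum at $i=n-l$ and use the first claim:
\[
|\E\,X\zeta_n|\lesssim\|\E[\zeta_n|\F_{n-l}]\|_2+\epsilon_n\sum_{n-l<i\le n}\epsilon_i .
\]
Taking the supremum over $g$ and using Eq.~(\ref{far}) proves the third claim.

\section{}

We prove the facts listed at the beginning of Sec.~\ref{sec:power}.

\emph{Positivity.} By Eq.~(\ref{power}), $r^{1+d}W_r$ tends to a matrix with no zero row. By ergodicity, every letter occurs infinitely often in the past. So Eq.~(\ref{mtd}) gives $P_n(\alpha)>0$ almost surely, and $\Sigma$ is invertible.

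\emph{The resolvent.} For $|z|\le1$, $z\ne1$, the $\ell^1$ norm of $\hat F(z)$ is less than $1$. This is clear for $|z|<1$. For $|z|=1$ it holds because $|1+z|<2$, so that $F(r)+zF(r+1)$ has norm less than $w_r+w_{r+1}$ for large $r$. By ergodicity, the spectral measure of $x_n$ has no atom at $z=1$. Hence $x$ is obtained from the white noise $\xi$ by the filter $\Phi$, which must be square integrable on the circle.

If $k=0$, then $1-\hat F(z)$ is invertible on the closed disc. Wiener's lemma gives $\sum|\Phi_j|<\infty$, and Eq.~(\ref{wold}) follows.

Let $k\ge1$. Then $\sum w_r=1$, and $\sum W_r$ is a stochastic matrix with the positive invariant vector $p$. The alphabet therefore splits into $k+1$ closed irreducible classes, and each $W_r$ preserves them. The projection $\Pi$ replaces a vector, on each class, by the multiple of $p$ with the same sum. It follows that
\begin{equation}\label{PiF}
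\Pi F(r)=w_r\Pi,\qquad \Pi\Phi(z)=\hat u(z)\Pi,\qquad \Pi G=\Pi,\qquad G^2=G .
\end{equation}
If $d\ge1/2$, then $|1-\hat w(e^{i\omega})|\lesssim|\omega|^{1/2}$, and $\hat u$ is not square integrable. Thus $d<1/2$.

Doney's renewal theorem~\cite{Doney} concerns an aperiodic distribution whose tail $\bar w_n=\sum_{r>n}w_r$ varies regularly with index $-d\in(-1,0)$. It states that $u_n\sim\sin(\pi d)/(\pi n\bar w_n)$ if $nw_n/\bar w_n$ is bounded. In our case,
\begin{equation}\label{doney}
u_n\sim\frac{d\sin\pi d}{\pi w_\infty}\,n^{d-1}.
\end{equation}

Since $T\Pi=\Pi$, we can write
\[
\Phi=\hat u\,\Pi+\Psi,\qquad \Psi=\Phi\,\big[1-\hat u\,(T-\hat F)\Pi\big].
\]
By Eq.~(\ref{PiF}), the bracket takes values in $\ker\Pi$. This subspace is invariant under $\hat F(z)$, and on it $1-\hat F(z)$ has a bounded inverse in the closed disc. So $\Phi$ belongs to the Hardy space $H^2$, which proves Eq.~(\ref{wold}). By Eqs.~(\ref{PiF}) and (\ref{doney}), the correlation function of $\Pi x_n$ is of order $\sum_ju_ju_{j+r}\asymp r^{2d-1}$.

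\emph{The kernel.} For $z=e^{i\omega}$, $|\omega|\le\pi$, we have $|T-\hat F|\lesssim|\omega|^d$ and $|1-\hat w|\ge\sum_rw_r(1-\cos r\omega)\gtrsim|\omega|^d$. Thus $\Psi$ is bounded on the circle. Let $B_1$ and $B_2$ be the parts of $B$ that come from $\hat u\Pi$ and $\Psi$. Parseval's identity gives the last estimate in Eq.~(\ref{B12}). The first two follow from Eq.~(\ref{doney}) by comparison of the sum with
\[
\int_0^s(t+x)^{-1-d}(s-x)^{d-1}dx=\frac{s^d}{d\,t^d(t+s)} .
\]

\emph{Negative moments.} The spectral density of $x_n$ is bounded if $k=0$, and is $O(|\omega|^{-2d})$ if $k\ge1$. By Eqs.~(\ref{wold}) and (\ref{burk}), the average of $x_{-r}$ over $M<r\le2M$ has $L^q$ norm $O(M^{-\sigma})$, with $\sigma>0$ independent of $q$. So, outside an event of probability smaller than any power of $1/M$, every letter $\beta$ occurs at least $p_\beta M/2$ times in this block. Equation~(\ref{mtd}) then gives $P_0(\alpha)\gtrsim M^{-d}$ for all $\alpha$. This proves Eq.~(\ref{A1}).

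\emph{The eigenvalues.} By Eq.~(\ref{PiF}), $G$ is a projection of rank $k$. Take $\Sigma=1$. For $v=Gv$,
\[
v\cdot G^\top JGv-|v|^2=\E\,|\Gamma_0^{-1/2}v-\Gamma_0^{1/2}v|^2 .
\]
If this vanishes, then $\Gamma_0v=v$ almost surely. Long runs of one letter have positive probability. After such a run the class of the next letter is almost certain, so $\Pi\Gamma_0$ is arbitrarily small. Hence $\Pi v=0$, and $v=Gv=0$. The quadratic form of $G^\top JG$ thus exceeds $|v|^2$ at all nonzero vectors of a $k$-dimensional subspace, and its $k$ nonzero eigenvalues exceed $1$.

\end{document}
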